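# OPTIMAL APPROXIMATION OF COMMON FIXED POINTS OF COMMUTING AND ALMOST COMMUTING NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that finitely many nonexpansive self-mappings of a closed convex set have a common fixed point within distance $R$ of a given point. We count the evaluations needed to make every fixed point residual at most $\varepsilon$. For commuting mappings in a Hilbert space ($q=2$), or in any $q$-uniformly convex Banach space, we prove that $O(R/\varepsilon)$ evaluations suffice, the same order as for one mapping. The usual reduction to a convex combination gives $O((R/\varepsilon)^q)$. If the mappings commute up to an error $\sigma$, our bound is $O(R/\varepsilon+(R/\varepsilon)^q\min\{1,\sigma/\varepsilon\}^{q-1})$. The constants depend on the space and on the number of mappings. For two or more mappings this order is optimal, even among randomized algorithms, in infinite-dimensional Hilbert spaces and in $L^p[0,1]$, $1<p<\infty$, with $q=\max\{2,p\}$. We apply the result to a viscosity method for a fixed point problem coupled with a variational inequality whose associated projection mapping is nonexpansive.

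**Keywords.** Commuting mappings; Nonexpansive mapping; Variational inequality; Viscosity approximation; Oracle complexity.

## 1. Introduction and preliminaries

In what follows, $C$ is a nonempty closed convex subset of a real Banach space $X$. When the space is a Hilbert space we call it $H$ and write $P_C$ for the metric projection. A mapping $S:C\to C$ is nonexpansive if it is $1$-Lipschitz, and $F(S)$ is its fixed point set.

For $T_1,T_2:C\to H$ and a constant $\lambda$, let $VI(T_1,T_2)$ be the set of $u\in C$ with
$$\langle u-T_1u+\lambda T_2u,\ v-u\rangle\ge0,\quad\forall v\in C.\tag{1.1}$$
This is the fixed point set of $T=P_C(T_1-\lambda T_2)$. Qing [1] gave a condition on relaxed cocoercive Lipschitz mappings $T_1,T_2$ that makes $T$ nonexpansive. For a nonexpansive $S$, a contraction $f$ and suitable weights, it is shown there that the viscosity iteration (see [2])
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\big(\delta_nSx_n+(1-\delta_n)Tx_n\big)\tag{1.2}$$
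converges strongly to a point of $F(S)\cap VI(T_1,T_2)$, provided that this set is nonempty. The argument uses only the nonexpansivity of $T$, and this is the assumption we keep.

We ask how much more it costs to solve the two problems together than to solve one. For nonexpansive mappings $U_1,\dots,U_m:C\to C$, define the residual
$$r(x)=\max_{1\le k\le m}\|x-U_kx\|.$$
Given a point within distance $R$ of a common fixed point $x^*$, we want $r(x)\le\varepsilon$, and we count evaluations of the $U_k$.

For $m=1$, Halpern's iteration needs $O(R/\varepsilon)$ evaluations [3, 4], and this order is optimal in Hilbert spaces [5, 6]. For two mappings, (1.2) relies on Bruck's lemma [7]: the fixed points of $W=(S+T)/2$ are the common fixed points of $S$ and $T$. Quantitatively, for $\|x-x^*\|\le R$,
$$\tfrac14\|Sx-Tx\|^2\le\|x-x^*\|^2-\|Wx-x^*\|^2\le2R\|x-Wx\|,$$
so this route costs $O(R^2/\varepsilon^2)$ evaluations.

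The loss occurs even for commuting mappings. Let $S,T$ be the rotations of the plane through the angles $\pm N^{-1/2}$, and take $\delta_n=1/2$ and $f\equiv x_1$ in (1.2). Whatever the convex weights $\alpha_n,\beta_n,\gamma_n$ are, $\|x_{n+1}\|\ge\cos(N^{-1/2})\|x_n\|$. Hence $r(x_n)\ge\|x_1\|/(\pi\sqrt N)$ for all $n\le N$.

Commutation is the classical hypothesis under which a common solution need not be assumed. If $C$ is bounded and $X$ is uniformly convex, one exists by Browder's theorem [8]. Iterations for commuting mappings were constructed by Ishikawa [9] and by Shimizu and Takahashi [10], among others. For commuting affine mappings, a product of Cesàro means attains the order $R/\varepsilon$. For nonlinear mappings, averaging along an orbit of $S$ can destroy a small residual for $T$, and we know of no earlier bound of better order than the general one.

Recall that $X$ is $q$-uniformly convex, where $q\ge2$, if for some $c>0$
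$$\Big\|\frac{u+v}2\Big\|^q\le\frac{\|u\|^q+\|v\|^q}2-c\|u-v\|^q,\quad\forall u,v\in X.\tag{1.3}$$
Hilbert spaces satisfy (1.3) with $q=2$, and $L^p$, $1<p<\infty$, satisfies it with $q=\max\{2,p\}$ [11].

We prove that in all these spaces a fixed number of commuting mappings costs $O(R/\varepsilon)$ evaluations. More generally, if $\|U_kU_lx-U_lU_kx\|\le\sigma$, the cost is at most a constant times
$$\mathcal N_q(R,\varepsilon,\sigma)=\frac R\varepsilon+\Big(\frac R\varepsilon\Big)^q\min\Big\{1,\frac\sigma\varepsilon\Big\}^{q-1}.$$
For $m\ge2$ we prove a matching lower bound in infinite-dimensional Hilbert spaces and in $L^p[0,1]$. In the Hilbert case the optimal order is therefore
$$\frac R\varepsilon\ \ \text{ if }\sigma\le\frac{\varepsilon^2}R,\qquad\frac{\sigma R^2}{\varepsilon^3}\ \ \text{ if }\frac{\varepsilon^2}R\le\sigma\le\varepsilon,\qquad\frac{R^2}{\varepsilon^2}\ \ \text{ if }\sigma\ge\varepsilon.$$
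The last regime has the order of the convex combination. Our contribution is the gain for $\sigma<\varepsilon$ and its sharpness. The lower bound concerns general nonexpansive pairs, and we do not claim it for the narrower class defined by the condition in [1]. We have not optimized the constants or their dependence on $m$.

The proof uses an idea from the nonlinear ergodic theory of Baillon [12] and Bruck [13]: far along an orbit, nonexpansive mappings are almost isometric and hence almost affine. The new step is to use this on successively halved time scales. The accuracy required at each scale is only a slowly decreasing fraction of the size of the orbit at that scale, so the costs are summable. The lower bound uses a hidden chain of coordinates, in the manner of Nemirovsky and Yudin [14].

**Lemma 1.1.** [15] *Let $X$ be uniformly convex and let $q\ge2$. There is a continuous, convex, strictly increasing $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ such that*
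$$\Big\|\frac{u+v}2\Big\|^q\le\frac{\|u\|^q+\|v\|^q}2-g(\|u-v\|)\quad\text{whenever }\|u\|,\|v\|\le2.\tag{1.4}$$

Under (1.3) we take $g(t)=ct^q$. The next lemma is a form of Bruck's inequality [13].

**Lemma 1.2.** *Assume (1.4). Let $V:C\to C$ be nonexpansive, and let $x,y\in C$ satisfy $\|x-y\|\le2$ and $\|Vx-Vy\|\ge\|x-y\|-t$. Then $w=(x+y)/2$ satisfies*
$$g\big(\|2Vw-Vx-Vy\|\big)\le qt/2.$$

**Proof.** The vectors $u=Vw-Vx$ and $v=Vy-Vw$ have norm at most $\|x-y\|/2\le1$. By (1.4), $g(\|u-v\|)\le(\|x-y\|/2)^q-(\|Vx-Vy\|/2)^q\le qt/2$. ∎

A *word* of length $\ell$ is a composition of $\ell$ mappings taken from $U_1,\dots,U_m$.

**Lemma 1.3.** *Let $U_1,\dots,U_m:C\to C$ be nonexpansive, with $\|U_kU_lx-U_lU_kx\|\le\sigma$ on $C$ for all $k,l$. If two words of length $\ell$ are rearrangements of each other, their values at any point of $C$ differ by at most $\ell^2\sigma/2$.*

**Proof.** At most $\ell^2/2$ swaps of adjacent letters are needed. Each swap changes the value by at most $\sigma$, because the letters applied afterwards are nonexpansive. ∎

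**Lemma 1.4.** [16] *Let $C\subset H$ and let $S:C\to C$ be nonexpansive. If $y_k\rightharpoonup y$ and $y_k-Sy_k\to0$, then $y\in F(S)$.*

**Lemma 1.5.** [17] *Let $a_k\ge0$ and $a_{k+1}\le(1-t_k)a_k+t_kb_k$, where $t_k\in(0,1)$, $t_k\to0$, $\sum t_k=\infty$ and $\limsup b_k\le0$. Then $a_k\to0$.*

## 2. Main results

**Theorem 2.1.** *Let $C$ be a nonempty closed convex subset of a uniformly convex Banach space $X$, and let $U_1,\dots,U_m:C\to C$ be nonexpansive. Let $x_0\in C$ and $0<\varepsilon\le R$. Assume that some common fixed point $x^*$ satisfies $\|x_0-x^*\|\le R$, and that*
$$\|U_kU_lx-U_lU_kx\|\le\sigma\quad\text{for all }k,l\text{ and all }x\in C\text{ with }\|x-x^*\|\le R.\tag{2.1}$$

*(a) If $X$ satisfies (1.3), a deterministic algorithm finds $z\in C$ with $r(z)\le\varepsilon$ in at most $B\,\mathcal N_q(R,\varepsilon,\sigma)$ evaluations, where $B$ depends only on $q,c,m$. The algorithm does not need to know $\sigma$. In particular, $BR/\varepsilon$ evaluations suffice for commuting mappings.*

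*(b) If $\sigma=0$ and $X$ is any uniformly convex space, then for each $\nu>0$ a deterministic algorithm finds such a point in at most $B_\nu(R/\varepsilon)^{1+\nu}$ evaluations, where $B_\nu$ depends only on $X,m,\nu$.*

*In both cases $\|z-v\|\le\|x_0-v\|$ for every common fixed point $v$.*

**Proof.** The algorithms start from $x_0$ and only ever replace a point $x$ by $Wx$ or by $(x+Wx)/2$, where $W$ is a word. Neither operation increases the distance to a common fixed point, which gives the last assertion. The intersection of $C$ with the closed ball of radius $R$ about $x^*$ is convex and invariant, so we may assume that (2.1) holds on all of $C$.

Fix $q$ and $g$ as in (1.4). For an integer $n\ge1$, put
$$D_n(x)=\max\{\|x-U_l^ix\|:1\le l\le m,\ 0\le i\le n\}.$$
Thus $D_1=r$, and computing $D_n(x)$ takes $mn$ evaluations. For $\theta\in(0,1]$, define
$$L=q3^{q-1},\qquad\kappa=g(\theta/8),\qquad K=\lceil2m/\kappa\rceil,\qquad\zeta=\frac\theta{8LK},$$
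$$\xi=\min\{\zeta,\ g(\zeta)/q\},\qquad P=\lceil2/\xi\rceil,\qquad M(\theta)=\frac{16(m+1)^2LP}\theta.$$
Here $L\ge6$ is a Lipschitz constant of $t\mapsto t^q$ on $[0,3]$.

*The halving routine.* The input is a point $x$, an integer $h\ge1$, and numbers $\Delta>0$ and $\theta$. Put $n=2h$ and $\Pi=U_1^n\cdots U_m^n$. Repeat the following round.

1. If $D_h(x)\le(1+\theta)\Delta/2$, return $x$.
2. Compute $x^+=\Pi x$. If $D_h(x^+)\le D_h(x)-\xi\Delta$, replace $x$ by $x^+$. We call this a *forward move*.
3. Otherwise choose $U\in\{U_1,\dots,U_m\}$ and $j\le h$ with $\|x^+-U^jx^+\|=D_h(x^+)$, and replace $x$ by $(x+U^jx)/2$. We call this an *averaging move*.

After $K+P$ rounds the routine returns its current point in any case. A round costs at most $4mh$ evaluations and $K\le P$, so the routine costs at most $M(\theta)h$ evaluations. We claim that
$$D_{2h}(x)\le\Delta\ \text{ and }\ M(\theta)h^2\sigma\le\Delta\quad\Longrightarrow\quad D_h(\text{output})\le(1+\theta)\Delta/2.\tag{2.2}$$
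We argue in five steps. The first three prove (2.2).

For these three steps, rescale so that $\Delta=1$, and put $\omega=(m+1)^2n^2\sigma$. The hypothesis of (2.2) gives
$$\omega\le\frac\theta{4LP},\qquad\omega\le\xi\le\zeta\le\frac\theta{48}.\tag{2.3}$$
By Lemma 1.3, rearranging a word of length at most $(m+1)n$ changes its value by at most $\omega/2$. Let
$$\mathcal V=\{U_l^i:1\le l\le m,\ 0\le i\le n\},\qquad\Psi(x)=\sum_{l=1}^m\frac1n\sum_{i=0}^{n-1}\|x-U_l^ix\|^q.$$
In Steps 1 and 2 we assume that the current point satisfies $D_n(x)\le1+\theta/2$.

**Step 1.** *A forward move lowers $D_h$ by at least $\xi$. It raises $D_n$ by at most $\omega$ and $\Psi$ by at most $mL\omega$.*

The first statement is the definition of the move. For $V\in\mathcal V$ and $W\in\mathcal V\cup\{\Pi\}$,
$$\|Wx-VWx\|\le\|Wx-WVx\|+\omega\le\|x-Vx\|+\omega.\tag{2.4}$$
Taking $W=\Pi$ gives the other two.

**Step 2.** *An averaging move raises $D_h$ and $D_n$ by at most $2\zeta$, and it lowers $\Psi$ by at least $\kappa-2mL\zeta$.*

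Write $y=U^jx$ and $w=(x+y)/2$, and let $V\in\mathcal V$. The word $\Pi$ is a rearrangement of $V'V$ for some word $V'$. Therefore
$$\|\Pi x-\Pi y\|\le\|Vx-Vy\|+\omega.$$
Since no forward move was made,
$$D_h(x)-\xi<\|x^+-U^jx^+\|\le\|\Pi x-\Pi y\|+\omega.$$
Together with $\omega\le\xi$, these inequalities give
$$D_h(x)-3\xi\le\|Vx-Vy\|\le\|x-y\|\le D_h(x).\tag{2.5}$$
Lemma 1.2 and the convexity of $g$ now yield
$$g(\|2Vw-Vx-Vy\|)\le\tfrac32q\xi\le\tfrac32g(\zeta)\le g(2\zeta).$$
Put $a_V=x-Vx$ and $b_V=y-Vy$. Since $g$ is strictly increasing,
$$\Big\|w-Vw-\frac{a_V+b_V}2\Big\|\le\zeta.\tag{2.6}$$
By (2.4) with $W=U^j$, we have $\|b_V\|\le\|a_V\|+\omega\le2$. Hence $\|w-Vw\|\le\|a_V\|+2\zeta$, which proves the statements about $D_h$ and $D_n$.

Combining (2.6) with (1.4) gives
$$\|w-Vw\|^q\le\Big\|\frac{a_V+b_V}2\Big\|^q+L\zeta\le\|a_V\|^q+2L\zeta-g(\|a_V-b_V\|).$$
Sum these inequalities as in the definition of $\Psi$, keeping the last term only for the powers of $U$:
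$$\Psi(w)\le\Psi(x)+2mL\zeta-\frac1n\sum_{i=0}^{n-1}g(\|a_{U^i}-b_{U^i}\|).\tag{2.7}$$
Because $y=U^jx$, the following sum telescopes:
$$\frac1n\sum_{i=0}^{n-1}(a_{U^i}-b_{U^i})=(x-y)-\frac1n\sum_{i=0}^{j-1}(U^ix-U^{i+n}x).$$
Each term of the last sum has norm at most $\|x-U^nx\|\le1+\theta/2$, and $j/n\le1/2$. The routine did not stop at $x$, so (2.5) gives $\|x-y\|\ge(1+\theta)/2-3\xi$. Consequently
$$\frac1n\sum_{i=0}^{n-1}\|a_{U^i}-b_{U^i}\|\ge\frac{1+\theta}2-3\xi-\frac12\Big(1+\frac\theta2\Big)\ge\frac\theta8.$$
By Jensen's inequality, the average subtracted in (2.7) is at least $g(\theta/8)=\kappa$.

**Step 3.** *The implication (2.2) holds.*

Initially $D_h\le D_n\le1$ and $\Psi\le m$. As long as at most $K$ averaging moves and at most $P$ forward moves have been made, induction using Steps 1 and 2 gives
$$D_n\le1+2K\zeta+P\omega\le1+\theta/2.$$
So those steps remain applicable. Suppose that one of the two counts reaches its bound, and consider the first time this happens. If there have been $P$ forward moves, then
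$$D_h\le1+2K\zeta-P\xi<0.$$
If there have been $K$ averaging moves, then
$$\Psi\le m+2mLK\zeta+mLP\omega-K\kappa\le m+\frac m4+\frac m4-2m<0.$$
Both are impossible. Thus the routine returns through its first test in fewer than $K+P$ rounds.

**Step 4.** *Part (a) holds.*

With $g(t)=ct^q$, the definitions show that $M(\theta)$ is at most a constant times $\theta^{-(q^2+q+1)}$. The constant depends only on $q,c,m$. For $\theta_k=1/(2k^2)$ we therefore have
$$\Lambda=\sum_{k\ge1}2^{-k}M(\theta_k)<\infty,\qquad\prod_{k\ge1}(1+\theta_k)\le e^{\pi^2/12}<3.$$
Let $n=2^J\le R/\varepsilon$ and $\Delta_0=n\varepsilon/3$. A *trial at scale $n$* starts from $x_0$ and has two phases.

In the first phase, while $D_n(x)>\Delta_0$, choose $l$ and $i\le n$ attaining $D_n(x)$ and replace $x$ by $(x+U_l^ix)/2$. By (1.3), each replacement lowers $\|x-x^*\|^q$ by at least $c\Delta_0^q$. The phase thus ends with $D_n(x)\le\Delta_0$ after at most $mn(1+c^{-1}(R/\Delta_0)^q)$ evaluations.

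In the second phase, for $k=1,\dots,J$, apply the halving routine with parameters $h_k=2^{-k}n$, $\Delta_{k-1}$ and $\theta_k$, and put $\Delta_k=(1+\theta_k)\Delta_{k-1}/2$. This costs at most $\Lambda n$ evaluations. Finally compute the residual, and call the trial successful if it is at most $\varepsilon$. Since $n\le(R/\varepsilon)^qn^{1-q}$, the whole trial costs at most
$$B_1(R/\varepsilon)^qn^{1-q},\qquad B_1=2m+\Lambda+3^qm/c.$$

A trial with $n=1$ always succeeds. So does a trial with $3\Lambda n\sigma\le\varepsilon$. Indeed, in that case
$$M(\theta_k)h_k^2\sigma\le2^{-k}\Lambda n^2\sigma\le2^{-k}\Delta_0\le\Delta_{k-1}$$
for every $k$. Hence (2.2) applies at each stage, and the final point has $r=D_1\le\Delta_J\le3\Delta_0/n=\varepsilon$.

The algorithm begins with the largest power of two not exceeding $R/\varepsilon$, and halves the scale until a trial succeeds. If $n_*$ is the last scale used, the total cost is at most $2B_1(R/\varepsilon)^qn_*^{1-q}$.

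If the first trial succeeds, then $n_*>R/(2\varepsilon)$, and the cost is at most $2^qB_1R/\varepsilon$. Otherwise the trial at scale $2n_*$ failed, so $6\Lambda n_*\sigma>\varepsilon$. Then
$$1/n_*\le\min\{1,\ 6\Lambda\sigma/\varepsilon\}\le6\Lambda\min\{1,\sigma/\varepsilon\}.$$
In both cases the cost is at most $B\,\mathcal N_q(R,\varepsilon,\sigma)$.

**Step 5.** *Part (b) holds.*

Take $q=2$ in Lemma 1.1, and choose $\theta\in(0,1]$ with $\log_2(1+\theta)\le\nu/(1+\nu)$. Let $n=2^J$ be the least power of two that is at least $(2R/\varepsilon)^{1+\nu}$. We have $D_n(x_0)\le2R$. Run the second phase of Step 4 from $x_0$, with $\Delta_0=2R$ and $\theta_k=\theta$ for all $k$. Since $\sigma=0$, (2.2) applies at every stage, and the output satisfies
$$r(z)\le2R\Big(\frac{1+\theta}2\Big)^J\le2Rn^{-1/(1+\nu)}\le\varepsilon.$$
The cost is at most $M(\theta)n\le2M(\theta)(2R/\varepsilon)^{1+\nu}$. ∎

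We next show that part (a) is sharp. An *algorithm with $N$ queries* chooses points $z_1,\dots,z_N\in C$, receives both $Sz_i$ and $Tz_i$ after choosing $z_i$, and outputs a point $z_{N+1}\in C$. Each $z_i$ may be any measurable function of the earlier answers and a random seed.

**Theorem 2.2.** *Let $q\ge2$, $C=\ell_q$, $\sigma\ge0$ and $0<\varepsilon\le R$. Suppose that*
$$N+1\le9^{-2q-1}\mathcal N_q(R,\varepsilon,\sigma).$$
*For every algorithm with $N$ queries there are nonexpansive $S,T:C\to C$ that have a common fixed point of norm at most $R$, satisfy $\|STz-TSz\|\le\sigma$ on $C$, and make the residual of the output greater than $\varepsilon$ with probability at least $9/10$.*

**Proof.** Write $z(i)$ for the coordinates of $z$ and $e_i$ for the unit vectors. We argue in three steps.

**Step 1.** *Construction of the mappings.*

Put
$$d=2(N+1),\quad a=Rd^{-1/q},\quad\tau=\frac a{4d},\quad\beta=1-\frac1{4d},\quad\psi(u)=\min\{a,\max\{u-\tau,0\}\}.$$
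Define $u_1=a$, $b_i=\psi(u_i)$ and $u_{i+1}=\beta b_i$. Each application of $\psi$, and each multiplication by $\beta$, lowers the value by at most $a/(4d)$. Therefore
$$a/2\le b_i\le u_i\le a,\quad1\le i\le d.$$
Let $s=t=0$, or else let
$$s>0,\qquad0<t\le1,\qquad s^qt^{1-q}\le\frac1{4d}.\tag{2.8}$$
For integers $d<\pi_1<\dots<\pi_d$ to be chosen later, write $\psi_i(z)=\psi(z(\pi_i))$ and define
$$Sz=ae_{\pi_1}+\beta\sum_{i=1}^{d-1}\psi_i(z)e_{\pi_{i+1}}+\sum_{i=1}^d\big[(1-t)z(i)+s(b_i-\psi_i(z))\big]e_i,$$
$$Tz=z-t\sum_{i=1}^dz(i)e_i.$$

The mapping $T$ is nonexpansive, and so is $S$ when $s=t=0$. Under (2.8), convexity gives
$$|(1-t)y-sw|^q\le(1-t)|y|^q+s^qt^{1-q}|w|^q,\quad y,w\in\mathbb R.$$
Since $\psi$ is $1$-Lipschitz and $\beta^q+s^qt^{1-q}\le1$, the mapping $S$ is again nonexpansive.

The point $\sum_{i\le d}u_ie_{\pi_i}$ is fixed by both mappings and has norm at most $R$. Moreover,
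$$STz-TSz=ts\sum_{i=1}^d(b_i-\psi_i(z))e_i,\qquad\text{so}\qquad\|STz-TSz\|\le tsR.\tag{2.9}$$

**Step 2.** *For given $s,t$, the indices can be chosen so that, with probability at least $9/10$, the output $z$ satisfies*
$$|z(\pi_j)|\le\tau,\quad d/2\le j\le d.\tag{2.10}$$

Let $S_i$ be given by the formula for $S$ with $\psi_j$ replaced by $0$ for all $j\ge i$. It depends only on $\pi_1,\dots,\pi_i$. Also $S_iz=Sz$ whenever $|z(\pi_j)|\le\tau$ for all $j\ge i$.

Consider an auxiliary run $\hat z_1,\dots,\hat z_{N+1}$ of the algorithm, in which the $i$th query is answered using $S_i$ and $T$. Then $\hat z_i$ depends only on the seed and on $\pi_1,\dots,\pi_{i-1}$. The coordinates of every element of $\ell_q$ tend to zero. By dominated convergence we can therefore choose $\pi_1,\dots,\pi_d$ successively, so large that
$$\Pr\big(|\hat z_i(\pi_j)|>\tau\ \text{ for some }i\le\min\{j,N+1\}\big)\le\frac1{10d}.$$
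With probability at least $9/10$, none of these $d$ events occurs. In that case induction on $i$ shows that the true run equals the auxiliary run. Since $N+1=d/2$, (2.10) follows.

**Step 3.** *For suitable $s,t$, every point satisfying (2.10) has residual greater than $\varepsilon$.*

Put $\rho_i=|(z-Sz)(\pi_i)|$. Then
$$|z(\pi_1)-u_1|=\rho_1,\qquad|z(\pi_{i+1})-u_{i+1}|\le\rho_{i+1}+|z(\pi_i)-u_i|.$$
By (2.10) and Hölder's inequality,
$$a/4\le|z(\pi_d)-u_d|\le\sum_{i=1}^d\rho_i\le d^{1-1/q}\|z-Sz\|.$$
In addition, $(Sz-Tz)(j)=sb_j\ge sa/2$ for $d/2\le j\le d$, so $\|Sz-Tz\|\ge sR/4$. These two estimates give
$$r(z)\ge\max\Big\{\frac R{4d},\ \frac{sR}8\Big\}.\tag{2.11}$$

By hypothesis, $4d$ is at most $9^{1-2q}$ times the larger of the two terms of $\mathcal N_q$. If that term is $R/\varepsilon$, take $s=t=0$. The mappings then commute, and (2.11) gives $r(z)>\varepsilon$.

Otherwise $\sigma>0$, and we take $s=9\varepsilon/R$ and $t=\min\{1,\sigma/(9\varepsilon)\}$. Then
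$$t^{q-1}s^{-q}\ge9^{1-2q}(R/\varepsilon)^q\min\{1,\sigma/\varepsilon\}^{q-1}\ge4d,$$
so (2.8) holds. By (2.9) the commutation error is at most $\sigma$, and by (2.11) we have $r(z)\ge9\varepsilon/8$. ∎

Every infinite-dimensional Hilbert space contains $\ell_2$ isometrically. The space $L^p[0,1]$ contains both $\ell_p$ and $\ell_2$ isometrically, spanned by disjointly supported functions and by independent Gaussian variables, respectively. Take $C$ to be the appropriate subspace and $x_0=0$, and add identity mappings if $m>2$. Theorem 2.2 then shows that Theorem 2.1(a) has the optimal order in these spaces for every fixed $m\ge2$.

We end by returning to problem (1.1). Replacing the convex combination in (1.2) by the algorithm above keeps the limit obtained in [1] and gives the residual bound of Theorem 2.1.

**Corollary 2.3.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $S:C\to C$ and $T=P_C(T_1-\lambda T_2)$ be nonexpansive, and let $f:C\to C$ be a contraction with constant $\alpha<1$. Suppose that $\Omega=F(S)\cap VI(T_1,T_2)$ contains a point $x^*$. Let $x_1\in C$ and $R>0$ satisfy*
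$$\|x_1-x^*\|\le R,\qquad\|f(x^*)-x^*\|\le(1-\alpha)R,$$
*and assume (2.1) for the pair $S,T$. Let $y_k$ be the output of the algorithm of Theorem 2.1(a), started at $x_k$ with tolerance $\varepsilon_k=2^{-k}R$, and put*
$$x_{k+1}=\alpha_kf(x_k)+(1-\alpha_k)y_k,$$
*where $\alpha_k\in(0,1)$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$. Then $x_k$ and $y_k$ converge strongly to the unique $\bar x\in\Omega$ with*
$$\langle f(\bar x)-\bar x,\ \bar x-v\rangle\ge0,\quad\forall v\in\Omega.$$
*Moreover, $r(y_k)\le\varepsilon_k$, and computing $y_1,\dots,y_k$ takes at most $2B\,\mathcal N_2(R,\varepsilon_k,\sigma)$ evaluations of $S$ and $T$, where $B$ is an absolute constant. If $S$ and $T$ commute, this number is $2BR/\varepsilon_k$.*

**Proof.** If $\|x_k-x^*\|\le R$, then Theorem 2.1 applies at stage $k$, and
$$\|x_{k+1}-x^*\|\le\alpha_k\big(\alpha R+(1-\alpha)R\big)+(1-\alpha_k)R=R.$$
Hence it applies at every stage. The count of evaluations follows from $\mathcal N_2(R,2\varepsilon,\sigma)\le\frac12\mathcal N_2(R,\varepsilon,\sigma)$.

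The set $\Omega$ is closed and convex, and $\bar x$ is the unique fixed point of the contraction $P_\Omega f$. By Lemma 1.4, every weak cluster point of $\{y_k\}$ lies in $\Omega$. Since $x_{k+1}-y_k\to0$, it follows that
$$\limsup_{k\to\infty}\langle f(\bar x)-\bar x,\ x_{k+1}-\bar x\rangle\le0.$$
Using $\|y_k-\bar x\|\le\|x_k-\bar x\|$, we obtain, as in [1],
$$\|x_{k+1}-\bar x\|^2\le\big(1-(1-\alpha)\alpha_k\big)\|x_k-\bar x\|\,\|x_{k+1}-\bar x\|+\alpha_k\langle f(\bar x)-\bar x,\ x_{k+1}-\bar x\rangle.$$
Therefore
$$\|x_{k+1}-\bar x\|^2\le\big(1-(1-\alpha)\alpha_k\big)\|x_k-\bar x\|^2+2\alpha_k\langle f(\bar x)-\bar x,\ x_{k+1}-\bar x\rangle.$$
Lemma 1.5 gives $x_k\to\bar x$, and then $y_k\to\bar x$ as well. ∎
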